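# On the Number of Continuous Formulas Needed for a Null Space Basis in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd and Schnabel showed that, in general, no single continuous formula gives a basis for the null space of $t$ independent constraint gradients in $n$ variables. If $n\ge 2t$, then $t+1$ formulas suffice. We prove that $t+1$ are necessary, for each fixed $t$ and all $n$ outside a set of density zero. For every $n$ above a fixed polynomial in $t$, more than $t/2$ are necessary, and exactly $t+1$ for complex matrices. The number of formulas is also the least number of internal states of a routine whose bases converge whenever its inputs converge to a full rank matrix.

*Key words and phrases.* Constrained optimization, reduced Hessian method, null space basis, QR factorization, topological complexity, Schwarz genus, Stiefel manifold.

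**1. Introduction.** This paper measures how far a null space basis is from being a continuous function of the matrix. The question comes from Coleman's [6] treatment of superlinear convergence for minimizing $f(x)$ subject to $c(x)=0$, with $n$ variables and $t$ constraints. He replaces this problem by the system

$$F(x)=\begin{pmatrix}Z(x)^{\mathrm T}\nabla f(x)\\ c(x)\end{pmatrix}=0,\tag{1}$$

where $Z(x)$ is a basis for $\operatorname{null}(A(x)^{\mathrm T})$ and $A(x)$ is the matrix of constraint gradients. His $Z$ is smooth, but it is built from data at the unknown solution. His convergence theorem for the Coleman–Conn method [7] assumes that a Lipschitz continuous basis is supplied.

Both features have one cause. Coleman and Sorensen [8] observed that the Householder basis is discontinuous in $A$. Byrd and Schnabel [4] proved that, apart from special dimensions, every choice of basis is. The practical remedies [8, 10] carry information from one iteration to the next.

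The Byrd–Schnabel theorem says that at least two formulas are needed. Householder's method, with its $t$ sign choices, uses up to $2^t$. Nishimoto's computation of the category of Stiefel manifolds [17] implies that $t+1$ suffice when $n\ge2t$. We know of no earlier lower bound greater than two. The number in question is a Schwarz genus [19], the invariant that Smale [20] used to bound the branching of root-finding algorithms. Smale's mod 2 cohomology argument gives nothing here, because the relevant map in cohomology is injective.

We show that $t+1$ is the exact answer for each fixed $t$ and almost all $n$. For all $n$ above a fixed polynomial in $t$, it is correct within a factor of two for real matrices and exact for complex matrices. It follows that, throughout the range $n\ge2t$, a routine with convergent bases needs on the order of $\log t$ bits of memory, and that so many are enough.

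Section 2 states the result, characterizes the number of formulas in terms of memory and branching, and gives $t+1$ explicit formulas. Section 3 proves the lower bounds, using stable homotopy in place of cohomology. Section 4 returns to system (1).

**2. Piecewise continuous null space bases.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $1\le t<n$, and put $m=n-t$. Let $\mathcal M$ be the set of $n\times t$ matrices of rank $t$ over $\mathbb K$. A *basis rule* on $S\subset\mathcal M$ is a continuous map $Z:S\to\mathbb K^{n\times m}$ such that the columns of $Z(A)$ are a basis for $\operatorname{null}(A^*)$. By the Gram–Schmidt process we may take all bases orthonormal.

Define $g_{\mathbb K}(n,t)$ to be the least number of open sets, each carrying a basis rule, that cover $\mathcal M$.

THEOREM 1. *There is an absolute constant $C\ge1$ such that the following hold for $n\ge2t$.*

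(a) $g_{\mathbb K}(n,t)\le t+1$.

(b) *For each fixed $t$, $g_{\mathbb R}(n,t)=t+1$ for all $n$ outside a set of natural density zero.*

(c) *If $n-t\ge Ct^C$, then $g_{\mathbb C}(n,t)=t+1$ and $g_{\mathbb R}(n,t)\ge\lfloor t/2\rfloor+1$.*

(d) $g_{\mathbb K}(n,t)\ge t^{1/C}/4$.

The new statements are (b), (c) and (d). Before proving them we show what $g=g_{\mathbb K}(n,t)$ means for algorithms. First, the word "open" can be dropped from its definition.

LEMMA 2. *If an arbitrary set $S\subset\mathcal M$ carries a basis rule, then so does some open set containing $S$.*

PROOF. Let $Z$ be an orthonormal rule on $S$, and let $\Pi(A)$ be the orthogonal projector onto $\operatorname{null}(A^*)$. For $a\in S$ choose an open ball $B_a\subset\mathcal M$ with center $a$ and radius $\varepsilon_a$ such that $\|\Pi-\Pi(a)\|<1/3$ on $B_a$, and $\|Z-Z(a)\|<1/3$ at points of $S$ within $2\varepsilon_a$ of $a$. Take a locally finite partition of unity $\{\varphi_a\}$ on $\bigcup B_a$ subordinate to these balls, and set

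$$\widetilde Z(A)=\Pi(A)\sum_a\varphi_a(A)Z(a).$$

Among the points $a$ with $\varphi_a(A)>0$, let $a_0$ have the largest radius. The others lie within $2\varepsilon_{a_0}$ of $a_0$. Hence $\|\widetilde Z(A)-Z(a_0)\|<2/3$, and $\widetilde Z(A)$ has rank $m$. ∎

A *branching program* is a finite binary decision tree with input $A\in\mathcal M$. Its tests are arbitrary, and each leaf applies a basis rule to the inputs that reach it.

A *routine with $k$ states* has a designated initial state. Given $A$ in state $\sigma$, it returns an orthonormal basis $Z(A,\sigma)$ and moves to a state $\nu(A,\sigma)$. No regularity is required of these two functions. We call the routine *convergent* if its outputs converge whenever its inputs converge in $\mathcal M$.

THEOREM 3. *The number $g$ is the least number of states of a convergent routine. It is also the least number of leaves of a branching program, and the least depth of such a program is $\lceil\log_2g\rceil$.*

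PROOF. The lower bounds for programs follow from Lemma 2.

Consider a convergent routine with $k$ states, and fix $\bar A\in\mathcal M$. Draw an arrow $\sigma\to\sigma'$ if $\nu(A,\sigma)=\sigma'$ for some $A$ in every neighborhood of $\bar A$. For inputs close enough to $\bar A$, every transition follows an arrow. Choose a state $\sigma$, reachable along arrows from the initial state, such that every state reachable from $\sigma$ leads back to $\sigma$.

Let $A_j\to\bar A$, and discard finitely many terms. We can present $A_1,\bar A,A_2,\bar A,\dots$ to the routine, each in state $\sigma$, by inserting before each of them at most $k$ matrices that steer the routine to $\sigma$. The inserted matrices can be chosen to tend to $\bar A$. The outputs converge, so $Z(A_j,\sigma)\to Z(\bar A,\sigma)$. Thus the sets of continuity points of the $k$ functions $Z(\cdot,\sigma)$ cover $\mathcal M$, and Lemma 2 gives $k\ge g$.

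Conversely, take $g$ orthonormal rules on an open cover, with a subordinate partition of unity $\varphi_1,\dots,\varphi_g$. Bisection, comparing sums of the $\varphi_\sigma(A)$, finds an index with $\varphi_\sigma(A)>0$ using $g$ leaves and depth $\lceil\log_2g\rceil$.

For a routine, keep the state $\sigma$ if $\varphi_\sigma(A)\ge1/(2g)$, and otherwise move to a state that maximizes $\varphi_\sigma(A)$. Then apply the rule of the resulting state. Along a convergent sequence each $\varphi_\sigma$ eventually varies by less than $1/(2g)$, after which the state changes at most once. The limit lies in the domain of the final rule, so the outputs converge. ∎

The lower bounds apply to any method for the full QR factorization. For programs they also apply to inexact outputs, as long as $\Pi(A)Z$ has rank $m$.

Next we prove Theorem 1(a) in explicit form. The formulas are Cayley transforms; compare [14]. Assume $n\ge2t$, and let $Y=Y(A)$ be the $n\times t$ Gram–Schmidt factor of $A$, which is smooth on $\mathcal M$. For $i=0,\dots,t$ put

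$$\theta_i=\frac{2\pi i}{t+1},\qquad E_i=\begin{pmatrix}\cos\theta_i\,I_t\\ \sin\theta_i\,I_t\\0\end{pmatrix},\qquad W_i=Y+E_i,\qquad G_i=Y^*W_i=I+Y^*E_i .$$

Fix an orthonormal basis $\bar Z_i$ for $\operatorname{null}(E_i^*)$, and define

$$Z_i(A)=(I-W_iG_i^{-1}Y^*)\bar Z_i.\tag{2}$$

This is formula (7) of [6], with $W_i$ in place of the constraint matrix at the solution.

LEMMA 4. *Wherever $G_i$ is nonsingular, $Z_i(A)$ is an orthonormal basis for $\operatorname{null}(A^*)$. For every $A\in\mathcal M$ some $i$ satisfies $\sigma_{\min}(G_i)\ge1/(2t^4)$.*

PROOF. Clearly $Y^*Z_i=0$. Expanding $Z_i^*Z_i$, and using $W_i^*\bar Z_i=Y^*\bar Z_i$ and $W_i^*W_i=G_i+G_i^*$, gives $Z_i^*Z_i=I$.

Let $\varepsilon=\max_i\sigma_{\min}(W_i)$, and choose unit vectors $x_i$ with $\|Yx_i+E_ix_i\|\le\varepsilon$. Then

$$(1-\cos(\theta_i-\theta_j))\,|x_i^*x_j|=|(Yx_i)^*Yx_j-(E_ix_i)^*E_jx_j|\le2\varepsilon .$$

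The Gram matrix of these $t+1$ vectors in $\mathbb K^t$ is singular, so it is not strictly diagonally dominant. Therefore

$$1\le\varepsilon\sum_{k=1}^t\csc^2\frac{\pi k}{t+1}=\varepsilon\,\frac{t(t+2)}3\le\varepsilon t^2 .$$

Finally, $\|G_ix\|\ge\operatorname{Re}x^*G_ix=\frac12\|W_ix\|^2$ for every unit vector $x$. ∎

**3. Lower bounds.** Throughout this section $m\ge t$. Let $V\subset\mathcal M$ be the Stiefel manifold of matrices with orthonormal columns. Let $\mathbf U$ be $O(n)$ or $U(n)$, and let $\pi:\mathbf U\to V$ select the first $t$ columns. An orthonormal basis rule gives the local section $Y\mapsto(Y,Z(Y))$ of $\pi$.

*Notational note.* We identify based spaces with their suspension spectra and write $\mathscr A$ for the Steenrod algebra. Standard properties of the Adams, May and Cartan–Eilenberg spectral sequences can be found in [18, Chapters 2, 3 and Appendix A1].

A *class* on $V$ is a stable map $V_+\to E$ to some spectrum. Classes are multiplied by taking their smash product and composing with the diagonal of $V$. We call a class an *obstruction* if its composite with $\pi$ is zero. The following is Schwarz's argument [19].

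LEMMA 5. *If a product of $k$ obstructions is nonzero, then $g\ge k+1$.*

PROOF. Suppose that open sets $U_1,\dots,U_k$ with local sections cover $V$. The $i$th obstruction vanishes on $U_i$, so it lifts to a relative class on $(V,U_i)$. The product then lifts to $(V,\bigcup U_i)=(V,V)$ and is zero. ∎

Since $V$ is a regular level set of $Y\mapsto Y^*Y$, it is stably framed. Hence there is a stable map

$$[V]:S^{\dim V}\to V_+$$

representing the fundamental class. We will show that a product is nonzero by composing it with $[V]$.

We use Borel's description of the cohomology of $V$ [3]. In each case below, the square-free monomials in the listed classes form a basis, so the product of all of them is nonzero on $[V]$.

(B₁) For $\mathbb K=\mathbb R$ and coefficients $\mathbb F_2$: one class in each degree $m,\dots,n-1$.

(B₂) For $\mathbb K=\mathbb C$ and coefficients $\mathbb F_p$: classes $z_j$ of degree $2j+1$, $m\le j<n$, which transgress to Chern classes.

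(B₃) For $\mathbb K=\mathbb R$ and coefficients $\mathbb F_p$, $p$ odd: the restrictions of the $z_j$ with $j$ odd and $m\le j\le n-2$, which transgress to Pontryagin classes; the Euler class of the null space bundle, if $m$ is even; and the class pulled back from $S^{n-1}$ by the first column, if $n$ is even.

Let $\mathbb P_k$ be the space of lines in $\mathbb K^k$. Put $d=\dim_{\mathbb R}\mathbb K$ and $Q_k=\Sigma^{d-1}(\mathbb P_k)_+$. Write $\mathbb K^n=\mathbb K^t\oplus\mathbb K^m$, and consider the cofiber sequence

$$Q_m\longrightarrow Q_n\longrightarrow Q_n/Q_m\xrightarrow{\ \partial\ }\Sigma Q_m.\tag{3}$$

Our obstructions come from the stable retraction of James [12]; see also Miller [15] and Crabb [9]. We recall its construction because we need its naturality.

LEMMA 6. *There is a class $r:V_+\to Q_n/Q_m$ such that $\partial r$ is an obstruction. It pulls the generators of $H^*(Q_n/Q_m)$ back to nonzero multiples of the classes in* (B₁) *or* (B₂).

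PROOF. For a line $L\subset\mathbb K^n$, the linear isometries $L\to\mathbb K^n$ form a sphere, based at the inclusion. Stereographic projection identifies it with the one-point compactification of $\mathbb R^{d-1}\oplus T_L\mathbb P_n$. A matrix $Y\in V$ gives the section $L\mapsto Y|_L$ of this sphere bundle over $\mathbb P_t$.

By Atiyah duality [2], the spectrum of stable sections is the $(d-1)$-fold suspension of the Thom space of the normal bundle of $\mathbb P_t$ in $\mathbb P_n$. That is $Q_n/Q_m$, and this defines $r$.

The same construction over $\mathbb P_n$ gives $r_n:\mathbf U_+\to Q_n$. Restriction of sections to $\mathbb P_t$ is dual to the collapse $Q_n\to Q_n/Q_m$. Thus $r\pi$ factors through $Q_n$, and $\partial r\pi=0$.

Now restrict $r_n$ to the matrices that multiply a line $\ell$ by a unit scalar $\omega$ and fix $\ell^\perp$. The section equals minus the inclusion exactly when $\omega=-1$ and $L=\ell$. It takes this value transversally: if $x$ is a unit vector in $L$ and $u$ a unit vector in $\ell$, its differential at $u=x$ is $x\,d\omega-2\,du$, with $du\perp x$. So the Thom class pulls back to the dual of $\{-1\}\times(\text{diagonal of }\mathbb P_n\times\mathbb P_n)$.

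By Poincaré duality $r_n^*$ is injective, and therefore so is $r^*$. Since $m\ge t$, the cohomology of $V$ is one-dimensional in each degree concerned. ∎

The map $\partial$ is zero in cohomology with these coefficients. The work is to show that a product of $t$ copies of $\partial r$ is nevertheless nonzero.

*3.1. The prime two.* Here $\mathbb K=\mathbb R$. We let $m$ approach an irrational 2-adic integer $c$ and prove a vanishing theorem in the limit. It is a twisted counterpart of the calculations of Lin, Davis, Mahowald and Adams [13] and of Adams, Gunawardena and Miller [1] for the Segal conjecture. The idea of inverting linear forms is theirs, but we do not use their results.

Let $R=\mathbb F_2[y_1,\dots,y_b]$, with $\deg y_j=1$ and $\mathrm{Sq}\,y_j=y_j+y_j^2$. Let $S$ be a set of nonzero linear forms, let $\ell_1,\dots,\ell_a$ be linear forms, and let $c\in\mathbb Z_2$. Define $N=R[S^{-1}]\,\tau$ to be the free module of rank one with

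$$\deg\tau=0,\qquad \mathrm{Sq}\,\tau=\prod_{k=1}^a(1+\ell_k)^c\,\tau ,$$

the action being extended by the Cartan formula. Operations of degree less than $2^K$ depend only on $c$ modulo $2^K$, and for a positive integer $c$ this is the action on a Thom class. So $N$ is an $\mathscr A$-module.

LEMMA 7. *If $c\notin\mathbb Q$ and $\ell_1\in S$, then $\operatorname{Tor}^{\mathscr A}_{s,D}(\mathbb F_2,N)=0$ for all $s$ and $D$.*

PROOF. *Step 1: reduction to the case where $S$ contains every nonzero linear form.* Let $z\notin S$ be a nonzero linear form. The module $N[z^{-1}]/N$ is the union of the submodules $z^{-k}N/N$. Since $\mathrm{Sq}\,z^{-k}=z^{-k}(1+z)^{-k}$, the successive quotients are suspensions of $N/zN$.

The only nonzero linear form divisible by $z$ is $z$ itself. So $N/zN$ satisfies the hypotheses of the lemma with $b-1$ variables, while $N[z^{-1}]$ satisfies them with a larger $S$. Tor commutes with increasing unions. Induction on $b$ and on the number of forms outside $S$ now gives the reduction.

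Assume from now on that $B=R[S^{-1}]$ inverts all nonzero linear forms. Delete any zero forms from the list $\ell_1,\dots,\ell_a$. We still have $a\ge1$.

*Step 2: a subalgebra over which $N$ is free.* The dual of $\mathscr A$ is $\mathbb F_2[\xi_1,\xi_2,\dots]$, with $\deg\xi_i=2^i-1$ and $\Delta\xi_k=\sum_i\xi_{k-i}^{2^i}\otimes\xi_i$. Its coaction on a linear form is $y\mapsto y+\sum_{i\ge1}\xi_iy^{2^i}$ [16]. Fix $h\ge1$. The Hopf subalgebra

$$\mathbb F_2[\xi_1,\dots,\xi_{h-1},\xi_h^{2^h},\xi_{h+1}^{2^h},\dots]\tag{4}$$

is dual to $\mathscr A/\!/\mathscr C$, where $\mathscr C$ is the normal Hopf subalgebra dual to $\mathbb F_2[\xi_h,\xi_{h+1},\dots]/(\xi_i^{2^h})$.

In this last algebra every $\xi_i$ is primitive. Hence $\mathscr C$ is an exterior algebra on generators of degrees $2^f(2^i-1)$, $0\le f<h\le i$. Write $\mathscr C=\mathscr C'\otimes\mathscr C''$, where $\mathscr C'$ corresponds to $\xi_h,\dots,\xi_{h+b-1}$.

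Choose an integer $c'\equiv c\pmod{2^h}$, and put $\tau'=(\ell_1\cdots\ell_a)^{-c'}\tau$. The coaction multiplies $\tau'$ by a $2^h$th power with constant term one. So $\mathscr C$ acts trivially on $\tau'$, and $N\cong\Sigma^{-ac'}B$ as a $\mathscr C$-module.

Let $B'\subset B$ be the subring of $2^h$th powers. Then $\mathscr C$ acts $B'$-linearly, and $B$ has the $B'$-basis $y^J$, $0\le J_j<2^h$. The coaction dual to $\mathscr C'$ is

$$y_j\longmapsto y_j+\eta_j,\qquad\eta_j=\sum_{i=h}^{h+b-1}\xi_i\,y_j^{2^i}.$$

The matrix $(y_j^{2^i})$ has entries in $B'$. By Moore's determinant formula, its determinant is the $2^h$th power of the product of all nonzero linear forms, which is a unit. Therefore $B'[\xi]/(\xi_i^{2^h})=B'[\eta]/(\eta_j^{2^h})$.

It follows that $B'\otimes\mathscr C'$ has a $B'$-basis consisting of the operations "take the coefficient of $\eta^J$". Applied to $v=\prod_jy_j^{2^h-1}$, these give each basis monomial exactly once, because every $\binom{2^h-1}{k}$ is odd. Thus $B$ is a free $\mathscr C'$-module on the vector space $B'v$.

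In particular, $N$ is free over $\mathscr C'$, with all its generators in degrees congruent to $-ac-b$ modulo $2^h$.

*Step 3: degrees.* Let $\Omega=\{0,1,2,4,8,\dots\}$, and let $\Omega_s$ be the set of sums of $s$ differences of elements of $\Omega$. The set $\Omega$ is compact in $\mathbb Z_2$. So $\Omega_s$ is a compact subset of $\mathbb Z_2$ that consists of ordinary integers.

If an exterior algebra has generators of degrees $2^e-2^f$, its group $\operatorname{Tor}_s(\mathbb F_2,\mathbb F_2)$ lies in degrees belonging to $\Omega_s$. This applies to $\mathscr C''$.

The same conclusion holds for $\mathscr A/\!/\mathscr C$. Indeed, filter (4) by powers of its augmentation ideal. The associated graded Hopf algebra is polynomial on primitive generators, and its dual is an exterior algebra of this kind. The spectral sequence of the filtration gives the claim.

By Step 2, the Cartan–Eilenberg spectral sequence takes the form

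$$\operatorname{Tor}^{\mathscr A/\!/\mathscr C}_i\bigl(\mathbb F_2,\operatorname{Tor}^{\mathscr C''}_j(\mathbb F_2,\mathbb F_2\otimes_{\mathscr C'}N)\bigr)\Longrightarrow\operatorname{Tor}^{\mathscr A}_{i+j}(\mathbb F_2,N).$$

Compute the left side from minimal resolutions of $\mathbb F_2$. If $\operatorname{Tor}^{\mathscr A}_{s,D}(\mathbb F_2,N)\ne0$, then $D+ac+b$ is congruent modulo $2^h$ to an element of $\Omega_s$. This holds for every $h$, so by compactness $D+ac+b\in\Omega_s\subset\mathbb Z$. Since $a\ge1$, this contradicts $c\notin\mathbb Q$. ∎

To pass from algebra to homotopy we use finite stages of the Adams tower. Let $H$ be the mod 2 Eilenberg–Mac Lane spectrum, let $\bar H$ be the fiber of $S^0\to H$, and let $T_s$ be the cofiber of $\bar H^{\wedge(s+1)}\to S^0$. Thus $T_{-1}=0$ and $T_0=H$.

LEMMA 8. *Let $F^{(0)}\to\dots\to F^{(s+1)}$ be maps of spectra. Suppose that, for $0\le i\le s$, the map $F^{(i)}\to F^{(i+1)}$ is zero on the term $E_2^{i,D+i}$ of the Adams spectral sequence. Then*

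$$\pi_D(T_{s+1}\wedge F^{(0)})\to\pi_D(T_s\wedge F^{(s+1)})$$

*is zero.*

PROOF. Take an element of the first group, and let $\alpha_i$ be its image in $\pi_D(T_{s+1}\wedge F^{(i)})$. We show by induction that $\alpha_i$ vanishes in $T_{i-1}\wedge F^{(i)}$. This is clear for $i=0$.

If it holds for some $i\le s$, lift $\alpha_i$ to $(\bar H^{\wedge i}/\bar H^{\wedge(s+2)})\wedge F^{(i)}$. The lift projects to an element of $E_1^{i,D+i}$, which is a $d_1$-cycle because $i+2\le s+2$. By hypothesis its image for $F^{(i+1)}$ is a $d_1$-boundary. Such a boundary maps to zero in $\pi_D(T_i\wedge F^{(i+1)})$, which completes the induction. ∎

THEOREM 9. *For every $t\ge1$ and every $c\in\mathbb Z_2\setminus\mathbb Q$ there is an integer $K$ such that $g_{\mathbb R}(m+t,t)=t+1$ whenever $m\equiv c\pmod{2^K}$ and $m\ge2^K$.*

PROOF. Write $P_a=\mathbb{RP}^\infty/\mathbb{RP}^{a-1}$, with $b$-skeleton $P_a^b$, so that $H^*P_a=y^a\mathbb F_2[y]$. For $0<L<m$ there is a cofiber sequence

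$$P_{m-L}\longrightarrow P_m\xrightarrow{\ \partial_L\ }\Sigma P_{m-L}^{m-1}.$$

Regard $r$ as a class with values in $P_m\supset Q_n/Q_m$. The class $\partial_Lr$ factors through $\partial r$, so it is an obstruction.

Put $D_0=t(t-1)/2$ and $D=\dim V=tm+D_0$. Let $w_0\in\pi_D(P_m^{\wedge t})$ be the product of $t$ copies of $r$, composed with $[V]$. By Lemma 6 and (B₁), its mod 2 Hurewicz image is nonzero.

We will choose integers $L_1,\dots,L_t$ that depend only on $c$ and $t$. Let

$$X_k=\bigwedge_{i=1}^k\Sigma P_{m-L_i}^{m-1},\qquad F_{k,L}=X_k\wedge P_{m-L}\wedge P_m^{\wedge(t-k-1)}\quad(0\le k<t).$$

Let $w_k\in\pi_D(X_k\wedge P_m^{\wedge(t-k)})$ be obtained from $w_0$ by applying $\partial_{L_1},\dots,\partial_{L_k}$ to the first $k$ factors. By Lemmas 4 and 5, it suffices to show that $w_t\ne0$.

*Choice of the $L_i$.* Suppose that $L_1,\dots,L_k$ have been chosen. In the formulas for the $\mathscr A$-module $H^*F_{k,L}$, lower all degrees by $tm$ and replace $m$ by $c$. The result is

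$$\mathcal F_{k,L}=\mathcal X_k\otimes y_1^{-L}\,\mathbb F_2[y_1,\dots,y_{t-k}]\,\tau,\qquad\mathrm{Sq}\,\tau=\prod_j(1+y_j)^c\,\tau ,$$

where $\mathcal X_k$ is finite-dimensional. The collapse maps between the $F_{k,L}$ correspond to the inclusions between these modules.

Filter $\mathcal X_k$ by degree. Then $\bigcup_L\mathcal F_{k,L}$ has a finite filtration whose quotients are sums of suspensions of a module covered by Lemma 7. So all its Tor groups vanish.

Each $\mathcal F_{k,L}$ is bounded below and of finite type, so each of its groups $\operatorname{Tor}_{i,D'}$ is finite-dimensional. Each such group therefore maps to zero when $L$ is increased enough. Choose

$$0=l_0<l_1<\dots<l_{k+1}$$

so that every inclusion $\mathcal F_{k,l_j}\subset\mathcal F_{k,l_{j+1}}$ is zero on $\operatorname{Tor}_{i,D_0+i}$ for $0\le i\le k$. Set $L_{k+1}=l_{k+1}$.

*Return to the integer $m$.* Take $2^K>D_0+t+L_1+\dots+L_t$. The Tor groups just used, and the maps between them, depend only on the modules in degrees at most $D_0+t$. In that range only operations of degree less than $2^K$ act. So nothing changes if $c$ is replaced by an integer $m$ as in the statement.

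Ext is dual to Tor. Hence each map $F_{k,l_{j+1}}\to F_{k,l_j}$ is zero on $E_2^{i,D+i}$ for $0\le i\le k$. By Lemma 8,

$$\pi_D(T_{k+1}\wedge F_{k,L_{k+1}})\longrightarrow\pi_D(T_k\wedge F_{k,0})\quad\text{is zero.}\tag{5}$$

*Conclusion.* We claim that $w_k$ has nonzero image in $T_k$-homology for $0\le k\le t$. For $k=0$ this is the statement about the Hurewicz image.

Suppose that $w_{k+1}$ has zero image in $T_{k+1}$-homology, and consider the cofiber sequence

$$F_{k,L_{k+1}}\longrightarrow F_{k,0}\longrightarrow X_{k+1}\wedge P_m^{\wedge(t-k-1)} .$$

The image of $w_k$ in the $T_{k+1}$-homology of $F_{k,0}$ then comes from $F_{k,L_{k+1}}$. By (5), $w_k$ has zero image in $T_k$-homology. This proves the claim by induction, and so $w_t\ne0$. ∎

PROOF OF THEOREM 1(b). The residue classes supplied by Theorem 9 cover all of $\mathbb Z_2$ except a countable set. For every $\varepsilon>0$, finitely many of them therefore have a union of Haar measure greater than $1-\varepsilon$. The positive integers in this union have natural density equal to that measure, and Theorem 9 applies to all but finitely many of them. ∎

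*3.2. Odd primes.* At a suitable odd prime a single Steenrod operation suffices, and the result is explicit. The action of this operation on stunted complex projective spaces is also important in the enumeration of stably trivial bundles by Chatham, Hu and Opie [5].

THEOREM 10. *Let $p$ be an odd prime, and let $\rho_j\in\{0,\dots,p-1\}$ be the residue of $j$ modulo $p$. Suppose that*

$$(p-1)^2\le m,\qquad\sum_{j=m}^{n-1}\rho_j\le p-2.\tag{6}$$

*Then $g_{\mathbb C}(n,t)=t+1$ and $g_{\mathbb R}(n,t)\ge\lfloor t/2\rfloor+1$.*

PROOF. Condition (6) implies $t\le p-1\le m$. Take $\mathbb K=\mathbb C$, and complete all target spectra at $p$.

*Splitting the obstruction.* Let $a$ be a primitive root modulo $p$. The map $\psi:[x_1:\dots:x_n]\mapsto[x_1^a:\dots:x_n^a]$ acts on the sequence (3), multiplying homology in degree $2i+1$ by $a^i$.

For $m\le j<n$, take the completed telescope of $\prod_i(\psi-a^i)$, where $i$ runs over the residues modulo $p-1$ other than that of $j$. This maps (3) to a cofiber sequence that retains the homology in degrees $2i+1$ with $i\equiv j\pmod{p-1}$. Since $t\le p-1$, it has the form

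$$Q'_{(j)}\longrightarrow Q_{(j)}\longrightarrow S^{2j+1}\xrightarrow{\ \phi_j\ }\Sigma Q'_{(j)} .$$

Let $r_j:V_+\to S^{2j+1}$ be the image of $r$. By Lemma 6, $\phi_jr_j$ is an obstruction, and $r_j$ represents a nonzero multiple of $z_j$ in mod $p$ cohomology.

We claim that, for every $J\subset\{m,\dots,n-1\}$,

$$\Phi_J=\bigwedge_{j\in J}\phi_j\ne0.\tag{7}$$

Let $s=|J|$, which we may assume positive, and let $D=\sum_{j\in J}(2j+1)$. In the Adams spectral sequence, $\phi_j$ is represented by the extension

$$0\to\Sigma^{2j+1}\mathbb F_p\to H^*Q_{(j)}\to H^*Q'_{(j)}\to0.\tag{8}$$

So $\Phi_J$ is represented by the external product $e\in\operatorname{Ext}_{\mathscr A}^{s,D}(M,\mathbb F_p)$, where $M=\bigotimes_{j\in J}H^*Q'_{(j)}$. We show that $e$ is nonzero and that no differential hits it.

*The class $e$ is nonzero.* Restrict to the Hopf subalgebra $\Lambda=\mathbb F_p[\theta]/(\theta^p)$ generated by the primitive element $\theta=P^1$. Write $\Lambda_k=\Lambda/(\theta^k)$, and ignore gradings.

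Up to suspension, $H^*Q_{(j)}$ has the basis $y^i$ with $0\le i\le j$ and $i\equiv j\pmod{p-1}$, and $\theta y^i=iy^{i+p-1}$. Put $l=p-1-\rho_j$. The exponents $j-k(p-1)$, $1\le k\le l$, are nonnegative by (6), and their residues $\rho_j+k$ are nonzero. Together with $y^j$, these monomials therefore span a copy of $\Lambda_{l+1}$. So (8) pulls back to

$$0\to\mathbb F_p\to\Lambda_{l+1}\to\Lambda_l\to0 .$$

Work in the stable category of $\Lambda$-modules, where maps that factor through projectives are zero. The syzygy of $\Lambda_l$ is $\Lambda_{\rho_j+1}$, and the last extension corresponds to a surjection $\Lambda_{\rho_j+1}\to\mathbb F_p$. External products correspond to tensor products of maps. The pullback of $e$ thus corresponds to a surjection

$$T=\bigotimes_{j\in J}\Lambda_{\rho_j+1}\longrightarrow\mathbb F_p .$$

If this map factored through a projective, it would lift to a map $T\to\Lambda$. That lift would be onto, so $\theta^{p-1}T\ne0$. But $\theta$ acts on $T$ as a derivation, so $\theta^{1+\sum\rho_j}T=0$, and $1+\sum\rho_j\le p-1$ by (6). Hence $e\ne0$.

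*No differential hits $e$.* Put $q=2p-2$. The generators of May's $E_1$-term have positive filtration and internal degrees congruent to $0$ or $1$ modulo $q$. All degrees of $M$ are congruent to $D$. So $\operatorname{Ext}^{s',D'}_{\mathscr A}(M,\mathbb F_p)=0$ unless $D'-D$ is congruent modulo $q$ to one of $0,\dots,s'$.

A differential $d_k$ hitting $e$, with $2\le k\le s$, would start at $(s',D')=(s-k,D-k+1)$. The least nonnegative residue of $D'-D$ is then $q+1-k$, which exceeds $s-k$. So the source is zero, and (7) is proved.

*The complex case.* Take $J=\{m,\dots,n-1\}$. By (B₂), the product of the $r_j$, composed with $[V]$, is a map of spheres whose degree is a $p$-adic unit. The product of the $t$ obstructions $\phi_jr_j$ thus evaluates on $[V]$ to a unit multiple of $\Phi_J$. Lemmas 4 and 5 give $g_{\mathbb C}(n,t)=t+1$.

*The real case.* Let $J$ consist of the odd $j$ with $m\le j\le n-2$, and restrict the classes $\phi_jr_j$, $j\in J$, to the real Stiefel manifold. They remain obstructions because $O(n)\subset U(n)$.

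If $m$ is even, add the stable Euler class $V_+\to S^m$, given by the map $V_+\wedge S^t\to S^n$, $(Y,x)\mapsto Yx$. It is an obstruction, since over $O(n)$ we can push $Yx$ to infinity along column $t+1$.

We now have one obstruction for each even integer in $[m,n-1]$, hence at least $\lfloor t/2\rfloor$ of them. If $n$ is even, multiply their product by the class $V_+\to S^{n-1}$ given by the first column. By (B₃), the result evaluates on $[V]$ to a unit multiple of $\Phi_J$. So the product of the obstructions is nonzero, and Lemma 5 applies. ∎

For example, (6) holds if $m$ has an odd prime factor $p$ with $t(t-1)/2+2\le p\le1+\sqrt m$. Taking $p=3$ gives $g_{\mathbb C}(8,2)=3$, and taking $p=11$ gives $g_{\mathbb R}(114,4)\ge3$.

PROOF OF THEOREM 1(c) AND (d). We use the following consequence of Granville and Ramaré [11, Theorem 9], in which $\Lambda$ now denotes von Mangoldt's function. There is a constant $0<\delta<1/8$ such that

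$$\sum_{y<k\le2y}\Lambda(k)\,e^{2\pi ix/k}=O(y^{1-\delta})\qquad\text{uniformly for }y^2\le x\le y^{9/4}.$$

Take $y=\sqrt m/2$ and $x=hm$ for $1\le h\le y^\delta$. By the Erdős–Turán inequality, the fractional parts of $m/k$, weighted by $\Lambda(k)$ for $y<k\le2y$, have discrepancy $O(y^{-\delta}\log y)$. Proper prime powers carry a fraction $O(y^{-1/2}\log y)$ of the weight.

So for all large $m$ there is a prime $p\in(y,2y]$ with $\rho_m/p\le y^{-\delta/2}$. If $m\ge Ct^C$ and $C$ is large enough, then $\rho_m\le p/(2t)$ and $t^2\le p-4$. Consequently

$$\sum_{j=m}^{n-1}\rho_j\le t\rho_m+\frac{t(t-1)}2\le p-2 ,$$

and Theorem 10 gives (c).

The embedding $A\mapsto\operatorname{diag}(I,A)$ shows that $g_{\mathbb K}(m+t,t)\ge g_{\mathbb K}(m+t',t')$ for $1\le t'\le t$. Take $t'=\lfloor(t/C)^{1/C}\rfloor$. If $t'\ge1$, part (c) applies to $t'$ because $m\ge t$. In all cases

$$g_{\mathbb K}(n,t)\ge\frac{t'+1}2\ge\frac{(t/C)^{1/C}}2\ge\frac{t^{1/C}}4 .\qquad∎$$

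**4. An application.** We return to the optimization problem, with $\mathbb K=\mathbb R$ and $n\ge2t$.

*4.1. A computable zero-finding problem.* The rules (2) form a list that is fixed in advance and serves every problem of these dimensions. Near a solution, a suitable member can be selected from data at the starting point.

COROLLARY 11. *Let $f$ and $c$ be twice continuously differentiable near a closed ball $D$ centered at $x_*$. Suppose that $\nabla f(x_*)+A(x_*)\lambda_*=0$, that $A(x)$ has full rank on $D$, and that*

$$\|Y(A(x))-Y(A(x_*))\|\le\frac1{8t^4}\qquad(x\in D).$$

*Let $i$ maximize $\sigma_{\min}(G_i)$ at any one point $x_0\in D$. Then $Z(x)=Z_i(A(x))$ is an orthonormal basis that is continuously differentiable and Lipschitz continuous on $D$. With $L_*=f+\lambda_*^{\mathrm T}c$, the function* (1) *satisfies*

$$F'(x_*)=\begin{pmatrix}Z(x_*)^{\mathrm T}\nabla^2L_*(x_*)\\A(x_*)^{\mathrm T}\end{pmatrix}.$$

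*Conversely, suppose that a fixed list of basis-valued functions of $A$ contains, for every problem, one that is continuous on a neighborhood of $A(x_*)$. Then the list has at least $g_{\mathbb R}(n,t)$ members. In the dimensions of Theorem* 1(b), *the list* (2) *is therefore as short as possible.*

PROOF. By Lemma 4, $\sigma_{\min}(G_i)\ge1/(2t^4)$ at $x_0$, and hence $\sigma_{\min}(G_i)\ge1/(4t^4)$ on $D$. This gives the smoothness of $Z$. The formula for $F'(x_*)$ follows from $Z^{\mathrm T}\nabla f=Z^{\mathrm T}\nabla L_*$ and $\nabla L_*(x_*)=0$.

For the converse, every $A\in\mathcal M$ occurs as $A(x_*)$, for instance in minimizing $\|x\|^2$ subject to $A^{\mathrm T}x=0$. ∎

With this choice $F$ is computable, and the hypothesis on the basis in [6, Theorem 17] holds. The only information about the basis that must be stored between iterations is the index $i$.

*4.2. Concluding remarks.* (1) For real matrices we have not determined $g$ in every dimension. Theorem 1(b) gives no rate at which the exceptional set thins out. Some exceptions exist, since $g_{\mathbb R}(n,1)=1$ for $n=2,4,8$. We do not know whether there are only finitely many for each $t\ge2$. By Theorem 9, they can accumulate 2-adically only at rational numbers.

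(2) When $n$ is comparable to $t$, with $n\ge2t$, Theorem 1 determines $\log g$ up to a constant factor but not the order of $g$. We do not know whether $g$ is linear in $t$ there.

(3) The lower bounds concern routines that see only the constraint matrix and must return continuous or convergent bases. They do not say that such a basis is necessary for superlinear convergence. In particular, they do not restrict methods that compensate for a change of basis, such as the one proposed in [4].

## References

1. J. F. Adams, J. H. Gunawardena, and H. Miller, *The Segal conjecture for elementary abelian p-groups*, Topology **24** (1985), 435–460.
2. M. F. Atiyah, *Thom complexes*, Proc. London Math. Soc. **11** (1961), 291–310.
3. A. Borel, *Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts*, Ann. of Math. **57** (1953), 115–207.
4. R. H. Byrd and R. B. Schnabel, *Continuity of the null space basis and constrained optimization*, Mathematical Programming **35** (1986), 32–41.
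5. H. Chatham, Y. Hu, and M. Opie, *Enumerating stably trivial vector bundles with higher real K-theory invariants*, preprint (2024).
6. T. F. Coleman, *On characterizations of superlinear convergence for constrained optimization*, Lectures in Applied Mathematics **26**, Amer. Math. Soc. (1990).
7. T. F. Coleman and A. R. Conn, *On the local convergence of a quasi-Newton method for the nonlinear programming problem*, SIAM J. Numer. Anal. **21** (1984), 755–769.
8. T. F. Coleman and D. C. Sorensen, *A note on the computation of an orthonormal basis for the null space of a matrix*, Mathematical Programming **29** (1984), 234–242.
9. M. C. Crabb, *U(n) and ΩU(n)*, in Homotopy Theory (Durham, 1985), London Math. Soc. Lecture Note Series **117** (1987).
10. P. Gill, W. Murray, M. Saunders, G. Stewart, and M. Wright, *Properties of a representation of a basis for the null space*, Mathematical Programming **33** (1985), 172–186.
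11. A. Granville and O. Ramaré, *Explicit bounds on exponential sums and the scarcity of squarefree binomial coefficients*, Mathematika **43** (1996), 73–107.
12. I. M. James, *The Topology of Stiefel Manifolds*, London Math. Soc. Lecture Note Series **24** (1976).
13. W. H. Lin, D. M. Davis, M. E. Mahowald, and J. F. Adams, *Calculation of Lin's Ext groups*, Math. Proc. Cambridge Philos. Soc. **87** (1980), 459–469.
14. E. Macías-Virgós, M. J. Pereira-Sáez, and D. Tanré, *Cayley transform on Stiefel manifolds*, J. Geom. Phys. **123** (2018), 53–60.
15. H. Miller, *Stable splittings of Stiefel manifolds*, Topology **24** (1985), 411–419.
16. J. Milnor, *The Steenrod algebra and its dual*, Ann. of Math. **67** (1958), 150–171.
17. T. Nishimoto, *On the Lusternik–Schnirelmann category of Stiefel manifolds*, Topology Appl. **154** (2007), 1956–1960.
18. D. C. Ravenel, *Complex Cobordism and Stable Homotopy Groups of Spheres*, 2nd ed., AMS Chelsea (2004).
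19. A. S. Schwarz, *The genus of a fiber space*, Amer. Math. Soc. Transl. (2) **55** (1966), 49–140.
20. S. Smale, *On the topology of algorithms, I*, J. Complexity **3** (1987), 81–89.
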